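# Sharp Cardinality Bounds for Parsimonious Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical latent class model is parsimonious if it represents a distribution that no such model with fewer parameters can represent. Zhang (2004) proved that parsimonious models are regular, which bounds the cardinality of each latent variable in terms of the cardinalities of its neighbors. We replace regularity by a stronger inequality. The new bound is optimal up to an absolute constant for every list of neighbor cardinalities. It is exactly optimal for a large class of lists, including all but finitely many lists of equal cardinalities. We characterize the parsimonious latent class models whenever the number of joint states is large relative to the sum of the cardinalities, and in that case we determine the exact number of parameters needed for the hardest distribution. For $n$ binary manifest variables, the new inequality excludes all but a fraction $2^{-\Omega(n^2)}$ of the regular models. Deciding parsimony is shown to be coNP-hard.

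**Keywords:** Latent class models, latent tree models, parsimony, regularity, nonnegative rank

## 1. Introduction

A *hierarchical latent class (HLC) model* is a tree-structured Bayesian network over categorical variables in which exactly the leaves are observed. A *latent class (LC) model* is an HLC model with a single latent variable. Many HLC models can represent the same distribution, and a score that penalizes the number of parameters prefers the smallest of them. It is therefore useful to know which models can be the smallest.

Zhang (2004, Theorem 3 and Corollary 1) gave a necessary condition, called *regularity*. If a latent variable $Z$ of a parsimonious model has neighbors with cardinalities $x_1,\dots,x_k$, then

$$|Z|\le \frac{x_1x_2\cdots x_k}{\max_i x_i}, \tag{1}$$

with strict inequality when $k=2$. He deduced that model search can be confined to a finite set. This paper asks for the best bound that can replace (1).

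### 1.1 Our Work

We define an explicit function $R(x_1,\dots,x_k)$ and prove that $|Z|\le R$ in every parsimonious model. For an even number $k\ge4$ of binary neighbors, the bound $2^{k-1}$ in (1) becomes

$$R=\left\lfloor \frac{2^k+k2^{k/2}}{k+1}\right\rfloor .$$

With ten binary neighbors, for instance, 512 becomes 122.

The proof of the bound is short. Most of the work goes into showing that it cannot be lowered, even by one state, for a large class of lists. This requires a single distribution that is expensive for all trees at once. Near the threshold, the LC model has more parameters than the probability simplex has dimensions, so counting dimensions cannot supply such a distribution. We construct one from a random code.

### 1.2 Related Literature

Regularity is the criterion given in the surveys of Mourad et al. (2013) and Zwiernik (2017). Zhang and Kočka (2004, Section 3.1) exhibit a regular model with 45 parameters that is included in one with 44. Their example is an instance of Corollary 1 below.

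If LC models compete only with other LC models, then (1) is optimal. Its right-hand side is the maximal nonnegative rank of a table of the given format (Montúfar, 2013, for binary variables; Sumi et al., 2018, in general). Those results concern one grouping of the variables. We must control all groupings simultaneously.

Sufficient conditions for parsimony follow from work on dimension. Catalisano et al. (2011) determine the dimensions of binary LC models. Blomenhofer and Casarotti (2023) give bounds for arbitrary cardinalities, and Zhang and Kočka (2004) reduce HLC models to LC models. Proposition 1 records what the last two results imply for parsimony.

Our proofs borrow several ideas. Using a tuple of neighbors as a latent variable comes from Zhang's proof of (1). Bounding cardinalities by matrix ranks is standard (e.g., Allman and Rhodes, 2006). We bound nonnegative rank by strong modes (Montúfar and Morton, 2015) and by covering numbers (Yannakakis, 1991). The random code starts from the classical random-order construction of an independent set (see Alon and Spencer, 2016), also known as Matérn thinning.

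### 1.3 Organization of Paper

Section 2 fixes notation. Section 3 proves the new bound and states the theorems on its optimality. Sections 4 and 5 prove those theorems. Section 6 gives consequences for model search, and Section 7 lists what remains open.

## 2. HLC Models and Parsimony

Models are unrooted trees whose leaves are the *manifest* variables. We assume that there are at least three manifest variables and that every variable has at least two states. The number of states of $v$ is $|v|$. For any choice of root $c$, the number of independent parameters of a model $m$ is

$$d(m)=|c|-1+\sum_{v\ne c}|\mathrm{parent}(v)|\,(|v|-1)=\sum_v(|v|-1)+\sum_{\text{edges }uv}(|u|-1)(|v|-1). \tag{2}$$

The *cost* of a distribution $P$ of the manifest variables is the least $d(m)$ over all HLC models $m$ that represent $P$. A model $m$ is *parsimonious* if it represents a distribution of cost $d(m)$. This is Zhang's definition for uninstantiated models.

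Let $x=(x_1,\dots,x_k)$, $k\ge2$, be a list of cardinalities, with $x_1$ the largest. For $A\subseteq[k]=\{1,\dots,k\}$, put

$$N_A=\prod_{i\in A}x_i,\qquad s_A=\sum_{i\in A}(x_i-1).$$

Note that $N_A\ge1+s_A$. Write $N=N_{[k]}$, $s=s_{[k]}$ and $S=1+s$. The LC model with these manifest cardinalities and $r$ classes is denoted by $\mathrm{LC}(x,r)$. It has $rS-1$ parameters. The *list of a latent node* is the list of the cardinalities of its neighbors.

The *effective dimension* of a model is the generic rank of the Jacobian of its parameterization. We use two known results.

* If $r\le N/S-S$, the sums of $r$ rank-one tensors of format $x$ form a set of dimension $rS$ (Blomenhofer and Casarotti, 2023, Theorem 4.8 with all degrees equal to one). Hence $\mathrm{LC}(x,r)$ has effective dimension $rS-1$.
* For a regular model, the number of parameters minus the effective dimension is the sum of the same differences for the LC models formed by each latent node and its neighbors (Zhang and Kočka, 2004, Theorem 1, applied repeatedly).

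**Proposition 1** *If every latent node $Z$ of $m$ satisfies $|Z|\le N/S-S$ for its own list, then $m$ is parsimonious.*

**Proof:** No latent node has two neighbors, because $N\le S^2$ when $k=2$. Since $S\ge x_1$, the model is regular. By the two results above, its distributions form a semialgebraic set of dimension $d(m)$. There are finitely many models with fewer parameters, and each represents a semialgebraic set of smaller dimension. Together they cannot cover $m$. Q.E.D.

## 3. Tight HLC Models

### 3.1 A Stronger Necessary Condition

Let $h(A)=N_As_A$ if $|A|\ge2$, and let $h(A)=0$ if $|A|=1$. Define

$$U(x)=N+\min_{\emptyset\ne A\subsetneq[k]}\big(h(A)+h(A^c)\big),\qquad R(x)=\left\lfloor \frac{U(x)}{S}\right\rfloor .$$

We call a model *tight* if every latent node $Z$, with list $x$, satisfies $|Z|\le R(x)$.

**Theorem 1** *Let $H$ be a nonempty connected set of latent nodes of $m$. Let $X_1,\dots,X_k$ be the nodes outside $H$ that are adjacent to $H$, and let $x$ list their cardinalities. Let $m_H$ be the subtree on $H\cup\{X_1,\dots,X_k\}$. If $d(m_H)\ge U(x)$, then there is a model with fewer parameters than $m$ that represents every distribution that $m$ does.*

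**Proof:** Let $A$ attain the minimum in $U(x)$ and put $B=A^c$. Delete $H$. If $|A|\ge2$, introduce a latent node $Z_A$ with $N_A$ states and join it to the $X_i$ with $i\in A$. If $A=\{i\}$, let $Z_A$ be $X_i$ itself. Do the same for $B$, and join $Z_A$ to $Z_B$. The degree of each $X_i$ is unchanged, so the result is an HLC model.

By setting $Z_A=(X_i)_{i\in A}$ and $Z_B=(X_i)_{i\in B}$, the new subtree can represent any joint distribution of $X_1,\dots,X_k$. Keep the conditional distributions of the branches beyond the $X_i$. The distribution of the manifest variables is then preserved.

The new subtree has $N-1+h(A)+h(B)=U(x)-1$ parameters. By (2), the total number of parameters has decreased. Q.E.D.

Taking $H=\{Z\}$, for which $d(m_H)=|Z|S-1$, gives the following.

**Corollary 1** *Every parsimonious HLC model is tight.*

Tight models are regular. For $k=2$ we have $R=\lfloor x_1x_2/(x_1+x_2-1)\rfloor<\min(x_1,x_2)$. For $k\ge3$, the choice $A=\{1\}$ gives $U\le NS/x_1$, so $R\le N/x_1$. Thus Theorem 1 contains Zhang's Theorem 3.

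To estimate $R$, distribute the indices between two sets, always adding the next index to a set with smallest product. The final products differ by a factor of at most $x_1$, so both are at most $\sqrt{Nx_1}$. Therefore

$$U\le N+S\sqrt{Nx_1},\qquad R\le N/S+\sqrt{Nx_1}. \tag{3}$$

On arbitrary trees, then, the necessary bound of Corollary 1 and the sufficient bound of Proposition 1 have ratio tending to one as $N/S^3\to\infty$. The bound (1) exceeds $N/S$ by the factor $S/x_1$, which is unbounded.

### 3.2 Optimality of the Condition

The next theorem locates the threshold exactly.

**Theorem 2** *For every $\varepsilon>0$ there is an $N_0(\varepsilon)$ with the following property. Suppose that*

$$N\ge\max\{N_0(\varepsilon),\,S^{3+\varepsilon}\}. \tag{4}$$

*Then, for every $r\ge2$, the largest cost of a distribution in $\mathrm{LC}(x,r)$ is exactly*

$$\min\{rS,\,U(x)\}-1.$$

*In particular, $\mathrm{LC}(x,r)$ is parsimonious if and only if $r\le R(x)$, and the largest cost of any distribution is $U(x)-1$.*

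Fix $\beta\ge1$, and consider lists with $k\ge4$ whose entries lie between some $q$ and $\beta q$. They have $N\ge q^k$ and $S\le k\beta q$, where $q\ge2$ may be taken to be the smallest entry. So all but finitely many of them satisfy (4) with $\varepsilon=1/2$. For a large even number $n$ of binary variables, the hardest distribution thus needs exactly $2^n+n2^{n/2}-1$ parameters.

Let $R^*(x)$ be the largest cardinality of a latent node with list $x$ in any parsimonious HLC model, and let it be 1 if there is no such node. This is the best bound that could replace (1).

**Theorem 3** *There is an absolute constant $c_0$ such that $R(x)/c_0\le R^*(x)\le R(x)$ for every list $x$. Moreover, $R^*(x)=R(x)$ in each of the following cases:*

1. *$k\le3$;*
2. *$x_1\ge\sqrt N$;*
3. *$x$ satisfies (4) for some $\varepsilon>0$.*

The proofs require several lemmas and are completed in Section 5.3.

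## 4. Lower Bounds on the Number of Parameters

Let $\Omega$ be the set of the $N$ joint states of the manifest variables. For a partition $\pi$ of $[k]$ into at least two blocks, put

$$S_\pi=1+\sum_{A\in\pi}(N_A-1),\qquad h(\pi)=\sum_{A\in\pi}h(A).$$

Let $\mathrm{rk}_\pi(P)$ be the least number of terms in an expression of $P$ as a sum of products $\prod_{A\in\pi}f_A(y_A)$ of nonnegative functions. The partition into singletons is $\pi_0$.

The distributions with $\mathrm{rk}_\pi\le j$ form a continuous image of a product of simplices, and hence a closed set. So a sufficiently small perturbation of $P$ decreases none of the numbers $\mathrm{rk}_\pi(P)$.

### 4.1 From Trees to Partitions

Call $P\in\mathrm{LC}(x,r)$ *general* if, for every nonempty proper $A$, the matrix $P(y_A,y_{A^c})$ has rank $\min\{r,N_A,N_{A^c}\}$.

**Lemma 1** *For every $P\in\mathrm{LC}(x,r)$ there is a general $P'\in\mathrm{LC}(x,r)$ with $\mathrm{rk}_\pi(P')\ge\mathrm{rk}_\pi(P)$ for all $\pi$.*

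**Proof:** For each $A$, the required rank is attained by a mixture of point masses placed along a diagonal of the matrix. So a suitable minor is a nonzero polynomial in the parameters. The parameter values at which none of these finitely many polynomials vanishes are dense. Choose one close to the parameters of $P$. Q.E.D.

A *branch* at a node is a component of the tree with that node removed. We identify it with the set of indices of its manifest variables.

**Lemma 2** *Let $m$ represent a general $P\in\mathrm{LC}(x,r)$.*

*(a) Suppose $m$ has a latent node $c$ with $|c|\ge r$, and $N_{A^c}\ge r$ for every branch $A$ at $c$. Then $d(m)+1\ge rS$.*

*(b) If $x_1<\sqrt N\le r$, then $d(m)+1\ge \mathrm{rk}_\pi(P)S_\pi+h(\pi)$ for some $\pi$.*

**Proof:** Suppose an edge separates $A$ from $A^c$. The two groups of variables are independent given either endpoint. So both endpoints have at least $\min\{r,N_A,N_{A^c}\}$ states. Once a root is chosen, write $A(v)$ for the indices of the manifest variables at or below $v$.

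(a) Root the tree at $c$. Every other node $w$ has $|w|\ge\min\{r,N_{A(w)}\}$. We claim that if $v$ is latent and $|v|\ge r$, then the tables of its proper descendants have at least $rs_{A(v)}$ parameters.

Consider a child $w$ of $v$. If $|w|\ge N_{A(w)}$, its own table has at least $rs_{A(w)}$ parameters. Otherwise $w$ is latent and $|w|\ge r$, and its descendants supply that many parameters by induction. Summing over the children proves the claim. Apply it to $c$ and add the $|c|-1$ parameters of the root.

(b) Direct each edge toward the side whose manifest variables have more joint states, breaking ties arbitrarily. Let $c$ be a sink. Every branch $A$ at $c$ has $N_A\le\sqrt N$, and $c$ is latent because $x_1<\sqrt N$. Root the tree at $c$ and let $\pi$ consist of these branches. Then $|c|\ge\mathrm{rk}_\pi(P)$, and $|v|\ge N_{A(v)}$ for every $v\ne c$.

The tables of $c$ and its children have at least $\mathrm{rk}_\pi(P)S_\pi-1$ parameters. If $v$ is a child of $c$ with $|A(v)|\ge2$, the tables of the children $w$ of $v$ have a further

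$$|v|\sum_w(|w|-1)\ge N_{A(v)}s_{A(v)}=h(A(v))$$

parameters. Q.E.D.

### 4.2 From Partitions to Codes

An *$A$-line* is a set of $N_A$ points of $\Omega$ that agree outside $A$. Let $\Gamma_\pi(y)$ be the union of the $A$-lines through $y$ for $A\in\pi$. It has $S_\pi$ points. It contains $\Gamma(y)=\Gamma_{\pi_0}(y)$, which has $S$ points.

Two points are *adjacent* if they differ in exactly one coordinate. A *code* is an ordered list of distinct points, no two of them adjacent. A member $y$ of an ordered list is a *$\pi$-leader* if no earlier member lies in $\Gamma_\pi(y)$.

A *$\pi$-box* is a product $\prod_{A\in\pi}D_A$, where the *side* $D_A$ is a set of joint states of the variables in $A$. Let $\mathrm{cov}_\pi(C)$ be the least number of $\pi$-boxes whose union is $C$.

**Lemma 3** *Let $C$ be a code with $r$ members and $C_0$ a nonempty initial segment of it. There is a $P\in\mathrm{LC}(x,r)$ such that, for every $\pi$, $\mathrm{rk}_\pi(P)$ is at least the number of $\pi$-leaders of $C$ and at least $\mathrm{cov}_\pi(C_0)$.*

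**Proof:** Give the $j$-th member weight $2^{-j}$ if it is in $C_0$ and $\eta2^{-j}$ otherwise. Normalize to obtain $P_\eta$, a mixture of $r$ point masses. Each term in a decomposition of $P_0$ is supported on a box inside $C_0$. Hence $\mathrm{rk}_\pi(P_\eta)\ge\mathrm{rk}_\pi(P_0)\ge\mathrm{cov}_\pi(C_0)$ for all $\pi$ when $\eta\in(0,1]$ is small. Fix such an $\eta$ and put $P=P_\eta$.

Each weight exceeds the sum of all later weights. So a $\pi$-leader $y$ satisfies

$$P(y)>\sum_{y'\in\Gamma_\pi(y)\setminus\{y\}}P(y'). \tag{5}$$

We now repeat the strong-mode argument of Montúfar and Morton. For each term $f=\prod_Af_A$ in a decomposition of $P$, choose a point $y^f$ that maximizes every factor. If $y\ne y^f$, change one block in which they differ to its value in $y^f$. This gives $y'\in\Gamma_\pi(y)\setminus\{y\}$ with $f(y')\ge f(y)$. Summing over the terms shows that (5) can hold only when $y$ is one of the points $y^f$. Q.E.D.

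## 5. A Distribution That Is Expensive for Every Tree

In Sections 5.1 and 5.2 we fix $\varepsilon$, assume $N\ge S^{3+\varepsilon}$, and let $N\to\infty$. All estimates are uniform in $x$, $r$ and $\pi$. Put

$$\ell=\log_2N,\qquad \tau=\sqrt{N/S},\qquad \Lambda=\tau/S=\sqrt{N/S^3}.$$

Then $k\le\ell\le s$ and $\Lambda\ge N^{\varepsilon/(6+2\varepsilon)}$. The notation $\tilde O(\cdot)$ hides a constant times a fixed power of $\ell$. Every such factor is $o(\Lambda)$. By (3), $U\le(1+1/\Lambda)N$.

We use Chernoff's bounds for a binomial variable $X$ with mean $\mu$:

$$\Pr(|X-\mu|\ge a)\le2e^{-a^2/(2\mu+a)},\qquad \Pr(X\ge a)\le2^{-a}\ \text{ for }a\ge6\mu .$$

We also use McDiarmid's (1989) inequality. If a function of $t$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by $a$ or more with probability at most $2e^{-2a^2/(tb^2)}$.

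Draw $\lceil3\ell\tau^2\rceil$ independent uniform points from $\Omega$. *Accept* a draw $y$ if no earlier draw, accepted or not, lies in $\Gamma(y)$. The accepted draws, in order, form a code $C_1$. Let $C_0$ consist of those accepted among the first $t_0=\lceil\tau^2/\ell^2\rceil$ draws.

Call $\pi$ *coarse* if some block has $N_A\ge S\ell^6$, and *fine* otherwise. We treat coarse partitions by covering $C_0$ and fine partitions by counting leaders.

### 5.1 Coarse Partitions

**Lemma 4** *With probability $1-o(1)$, every coarse $\pi$ satisfies $\mathrm{cov}_\pi(C_0)S_\pi+h(\pi)\ge U$.*

**Proof:** Only the first $t_0$ draws are considered. Put $p=t_0/N$, so that $1\le pS\ell^2\le2$, and put $T=\lceil2\ell\rceil$. We first show that, with probability $1-o(1)$, the following hold for every nonempty proper $A$.

(i) Every $A$-line has at most $1.01pN_A+\ell^2$ points of $C_0$.

(ii) If $N_A\ge S\ell^6$, every $A$-line has at least $0.99pN_A$ points of $C_0$.

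(iii) For distinct states $u,v$ of the variables in $A^c$, fewer than $6p^2N_A+4\ell$ states $w$ of those in $A$ have both $(w,u)$ and $(w,v)$ in $C_0$.

(iv) $C_0$ contains no $\{A,A^c\}$-box with both sides of size $T$.

There are at most $2^kN\le N^2$ lines, so (i) follows from Chernoff's bound.

For (ii), fix a line $L$ and let $L^+=\bigcup_{y\in L}\Gamma(y)$, a set of at most $SN_A$ points. We have $pN_A\ge\ell^4$. Except with probability $e^{-\Omega(\ell^4)}$, at most $2pN_A$ draws fall in $L$ and at most $2pSN_A$ fall in $L^+$. A draw in $L$ prevents the later acceptance of at most $S$ points of $L$. A draw in $L^+\setminus L$ does so for at most one point, and other draws for none.

Until one of these two limits is exceeded, each new draw is therefore an accepted point of $L$ with conditional probability at least $(1-4pS)N_A/N$. Couple these trials with independent trials of that success probability. Outside the exceptional event, $|C_0\cap L|$ is at least a binomial variable of mean $(1-o(1))pN_A$. Chernoff's bound and a union bound give (ii).

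Any $j$ specified distinct points are all drawn with probability at most $p^j$. With $a=\lceil6p^2N_A+4\ell\rceil$, a given triple $(A,u,v)$ violates (iii) with probability at most

$$\binom{N_A}{a}p^{2a}\le(eN_Ap^2/a)^a\le2^{-a}\le N^{-4}.$$

There are at most $N^3$ triples. Finally, (iv) fails with probability at most $2^kN^Tp^{T^2}\le N^{1-T}$.

Assume (i)–(iv) and let $\pi$ be coarse. Let $A$ be a block with the largest number $M=N_A$ of states. Let $M'$ be the largest number of states of any other block.

Consider a box inside $C_0$ with at least two sides of size greater than one. By (iii), all its sides have size below $\Delta=6p^2M+4\ell$. If the box has at least $T$ points, group its sides one at a time until the product of their sizes first reaches $T$. That product is below $T\Delta$. By (iv), the product of the remaining sizes is below $T$. So the box has at most

$$T^2\Delta=O(\ell^2p^2M+\ell^3)=o(pM)$$

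points, since $\ell^2p\le2/S$ and $pM\ge\ell^4$. Every other box lies in a $B$-line for some $B\in\pi$.

Give each point of $C_0$ a weight equal to the reciprocal of the number of points of $C_0$ on its $A$-line. By (ii), the total weight is $N/M$, and each point weighs at most $1/(0.99pM)$. A box inside an $A$-line weighs at most 1. By (i) and the previous paragraph, any other box inside $C_0$ weighs at most $1.03M'/M+o(1)$.

If $M'\le0.9M$, all these boxes weigh at most 1, so $\mathrm{cov}_\pi(C_0)\ge N/M$. Since $S_\pi\ge M+s_{A^c}$,

$$\mathrm{cov}_\pi(C_0)S_\pi+h(\pi)\ge N+N_{A^c}s_{A^c}+h(A)\ge U .$$

If $M'>0.9M$, the boxes weigh at most $1.1$, and $S_\pi\ge M+M'-1\ge1.8M$. Hence $\mathrm{cov}_\pi(C_0)S_\pi\ge1.6N\ge U$. Q.E.D.

### 5.2 Fine Partitions

Put $e_A=N_A-1-s_A$. This is the number of points on an $A$-line that differ from a given point of the line in at least two coordinates. It is zero when $|A|=1$. When $|A|\ge2$, expanding the product $N_A$ gives $e_A\ge s_A-1\ge s_A/2$. Define

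$$e(\pi)=\sum_{A\in\pi}e_A=S_\pi-S,\qquad \gamma_\pi=\sum_{A\in\pi}e_As_{A^c},\qquad s'=s-(x_1-1).$$

A point $y$ is *free* for a code if $\Gamma(y)$ contains no member of the code.

**Lemma 5** *With probability $1-o(1)$, the following hold.*

*(a) $|C_1|$ differs from $\tau^2$ by $\tilde O(\tau)$.*

*(b) For every $\pi$, the number of $\pi$-leaders of $C_1$ is at least*

$$\frac N{S_\pi}+\frac{N\gamma_\pi}{2S_\pi^3}-\tilde O(\tau).$$

*(c) At least $\tau^2s'/(3\ell)$ points are free for $C_1$.*

**Proof:** We begin with the expectations. Except with probability at most $Ne^{-3\ell}\le N^{-2}$, every set $\Gamma(y)$ receives a draw. In that case further draws would not change $C_1$. So, at the price of an error $o(1)$ in each expectation, we may draw forever. First appearances then order $\Omega$ uniformly at random, and $y\in C_1$ exactly when $y$ comes first in $\Gamma(y)$. Thus $\mathbb E|C_1|=N/S=\tau^2$.

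A point $y$ is a $\pi$-leader of $C_1$ if it comes first in $\Gamma_\pi(y)$, which has probability $1/S_\pi$. There is a second way to be a leader. Fix $A\in\pi$ and one of the $e_A$ points $y'$ on the $A$-line through $y$ that lie outside $\Gamma(y)$. Let $W$ consist of the $s_{A^c}$ points obtained from $y'$ by changing one coordinate outside $A$. This set is disjoint from $\Gamma_\pi(y)$.

Consider the event that the first two points of $\Gamma_\pi(y)$ are $y'$ and $y$, in that order, and that the first point of $\Gamma_\pi(y)\cup W$ lies in $W$. Its probability is

$$\frac1{S_\pi(S_\pi-1)}\cdot\frac{s_{A^c}}{S_\pi+s_{A^c}}\ge\frac{s_{A^c}}{2S_\pi^3}.$$

On this event $y$ is accepted and $y'$ is not, so $y$ is a $\pi$-leader. The events for different $y'$ are disjoint from each other and from the event that $y$ comes first. Summing over $y$ and $y'$ gives the two main terms of (b).

For (c), fix $y$ and let $\nu=|\Gamma(y)\cap C_1|$. Then $\mathbb E\nu=1$. Also $\nu\le k$, since $\Gamma(y)$ is a union of $k$ sets of mutually adjacent points. Hence

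$$\Pr(\nu=0)=\mathbb E\max(\nu-1,0)\ge\mathbb E[\nu(\nu-1)]/k .$$

There are $\sum_i(x_i-1)(s-x_i+1)\ge ss'$ ordered pairs $(u,v)$ of distinct nonadjacent points in $\Gamma(y)$. Both points are accepted if $u$ comes first in $\Gamma(u)\cup\Gamma(v)$ and $v$ comes first in $\Gamma(v)$. As $u\notin\Gamma(v)$, this has probability at least $1/(2S^2)$. Exchanging $u$ and $v$ gives a disjoint event, so both are accepted with probability at least $1/S^2$. The expected number of free points is therefore at least $Nss'/(kS^2)\ge\tau^2s'/(2\ell)$.

We turn to concentration. Deleting one draw $y$ from the sequence removes at most one member of $C_1$. It adds at most $k$ members, since the newly accepted points lie in $\Gamma(y)$ and are nonadjacent. Replacing a draw thus amounts to at most $2k+2$ insertions and deletions in the ordered list.

One insertion creates at most one $\pi$-leader. It destroys at most one on each of the at most $k$ lines that make up $\Gamma_\pi$ of the inserted point. It changes the number of free points by at most $S$.

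By McDiarmid's inequality, each leader count is within $\tau\ell^4$ of its mean, except with probability $e^{-\Omega(\ell^3)}$. This covers $|C_1|$, which is the number of $\pi_0$-leaders. Likewise, the number of free points is within $S\tau\ell^4=o(\tau^2/\ell)$ of its mean. There are at most $k^k\le e^{\ell^2}$ partitions, and a union bound finishes the proof. Q.E.D.

The second term in (b) is what allows the number of classes to exceed $N/S$.

**Lemma 6** *Let $N$ be sufficiently large and $N/S-S<r\le R+1$. If $C_1$ satisfies the conclusions of Lemma 5, then there is a code $C$ with $r$ members that begins with $C_0$ and has at least $rS/S_\pi$ $\pi$-leaders for every fine $\pi$.*

**Proof:** We first show that

$$r\le\tau^2+4\tau s_{A^c}\quad\text{for every nonempty $A$ with }N_A\le\tau. \tag{6}$$

Add indices to $A$ until the product first exceeds $\tau$, and call the resulting set $B$. Then $\tau<N_B\le2\tau s_{A^c}<N$. So $h(B)\le2\tau Ss_{A^c}$ and $h(B^c)\le(N/\tau)s_{A^c}=\tau Ss_{A^c}$. Thus $U/S\le\tau^2+3\tau s_{A^c}$, which gives (6). The choice $A=\{1\}$ shows that $r\le\tau^2+4\tau s'\le2\tau^2$.

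If $r\le|C_1|$, let $C$ consist of the first $r$ members of $C_1$. This discards $\tilde O(\tau)$ members. It keeps $C_0$, because $r>t_0$. In this case put $j=0$.

Otherwise put $j=r-|C_1|=\tilde O(\tau s')$. Append $j$ points one at a time, each chosen uniformly from the points that are currently free. Each choice removes at most $S$ free points, and $jS=o(\tau^2s'/\ell)$. So at least $\tau^2s'/(4\ell)$ points are free at every step.

Let $b_\pi$ be the number of appended points that are not $\pi$-leaders. Such a point lies in $\Gamma_\pi(y)\setminus\Gamma(y)$ for an earlier member $y$, and there are at most $re(\pi)$ points of that kind. The conditional probability of choosing one is at most $8\ell e(\pi)/s'$ at each step. Hence $b_\pi$ is dominated by a binomial variable with mean $\mu_\pi=\tilde O(\tau e(\pi))$. It exceeds $6\mu_\pi+\tau$ with probability at most $2^{-\tau}$. Since $k^k2^{-\tau}\to0$, we can choose the appended points so that

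$$b_\pi=\tilde O(\tau e(\pi))\quad\text{for all }\pi\ne\pi_0. \tag{7}$$

All $r$ members of $C$ are $\pi_0$-leaders, as required. Let $\pi\ne\pi_0$ be fine, so that $S_\pi\le S\ell^7$. The number of $\pi$-leaders of $C$ is at least

$$\frac N{S_\pi}+\frac{\Lambda^2\gamma_\pi}{2\ell^{21}}+j-b_\pi-\tilde O(\tau).$$

On the other hand, $r\le\tau^2+j+\tilde O(\tau)$ and $S\le S_\pi$, so $rS/S_\pi\le N/S_\pi+j+\tilde O(\tau)$. Since $\Lambda$ outgrows every power of $\ell$, it suffices to prove

$$b_\pi+\tau=\tilde O(\Lambda\gamma_\pi). \tag{8}$$

Suppose some block has $|A|\ge2$ and $s_A\ge s/2$. Then $\gamma_\pi\ge e_As_{A^c}\ge ss_{A^c}/4$. As $N_A<S\ell^6\le\tau$, inequality (6) gives $b_\pi\le j=\tilde O(\tau s_{A^c})$. Since $\tau=S\Lambda$, this proves (8).

Otherwise every block with $e_A>0$ has $s_{A^c}\ge s/2$. Then $\gamma_\pi\ge se(\pi)/2$ and $e(\pi)\ge1$, so (8) follows from (7). Q.E.D.

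### 5.3 Proofs of the Optimality Theorems

**Proof of Theorem 2:** A distribution in $\mathrm{LC}(x,r)$ costs at most $rS-1$. By the construction in Theorem 1, every distribution costs at most $U-1$. It remains to prove the lower bound. For $r\le N/S-S$ it is Proposition 1.

Let $N/S-S<r\le R+1$. For large $N$, some sequence of draws satisfies the conclusions of both Lemma 4 and Lemma 5. Apply Lemmas 6, 3 and 1, in that order. We obtain a general $P\in\mathrm{LC}(x,r)$ with

$$\mathrm{rk}_\pi(P)S_\pi+h(\pi)\ge\min\{rS,U\}\quad\text{for every }\pi .$$

Condition (4) gives $x_1<\sqrt N\le r$ when $N_0$ is large. By Lemma 2(b), the cost of $P$ is at least $\min\{rS,U\}-1$.

If $r>R+1$, the model contains $\mathrm{LC}(x,R+1)$. That model already has a distribution of cost $U-1$, because $(R+1)S>U$. Q.E.D.

**Proof of Theorem 3:** Corollary 1 gives $R^*\le R$, and Theorem 2 gives case 3. We may assume $R\ge2$.

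Let $k=2$. Take a path $X_1,Z,X_2$ with cardinalities $x_1,R,x_2$, where $X_2$ is manifest. Attach to $X_1$ two manifest variables $Y,Y'$ with $x_1$ states. Let $X_1$ be uniform and $Y=Y'=X_1$. Let $Z$ be a surjective function of $X_1$, and $X_2$ an injective function of $Z$. The tables of $(Y,Y')$ and $(Y,X_2)$ have ranks $x_1$ and $R$.

Any model for this distribution consists of three paths joined at a latent node $c$, which we take as root. All nodes between $Y$ and $Y'$ have at least $x_1$ states. So the tables of $c$, $Y$ and $Y'$ have at least $x_1-1+2x_1(x_1-1)$ parameters. All nodes between $c$ and $X_2$ have at least $R$ states. That path contributes at least $x_1(x_2-1)$ parameters if it is a single edge, and at least $x_1(R-1)+R(x_2-1)$ otherwise. The first quantity is at least the second, because $RS\le x_1x_2$. Our model attains the resulting lower bound and is parsimonious.

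Let $k=3$. Number the states of each variable from zero. The points with $y_1\equiv y_2+y_3\pmod{x_1}$ form a code with $N/x_1\ge R$ members. Keep $R$ of them. Lemmas 3 and 1 give a general $P\in\mathrm{LC}(x,R)$ with $\mathrm{rk}_{\pi_0}(P)=R$. In any model for $P$, the node of degree three has at least $R$ states. Lemma 2(a) applies to it, so $\mathrm{LC}(x,R)$ is parsimonious.

Next let $k\ge3$ and $2\le r\le\min\{x_1,N/x_1\}$. In any model for a general $P\in\mathrm{LC}(x,r)$, the neighbor of the first manifest variable has at least $r$ states. Each branch at that neighbor either is $\{1\}$ or omits 1, so Lemma 2(a) applies. Therefore

$$R^*\ge\min\{x_1,N/x_1\}. \tag{9}$$

Since $R\le N/x_1$, this proves case 2.

For the constant $c_0$, we need only consider lists with $k\ge4$, $x_1<\sqrt N$ and $N<\max\{N_0(1),S^4\}$. Put $u=s/(x_1-1)$, so that $S\le ux_1$. Concavity of the logarithm gives $x_i\ge x_1^{(x_i-1)/(x_1-1)}$, and hence $N\ge x_1^u$. Thus $x_1^u<\max\{N_0(1),u^4x_1^4\}$, which bounds $u$ by an absolute constant.

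If $N\ge4S^2$, Proposition 1 gives $R^*\ge N/(2S)\ge R/(2u)$. If $N<4S^2$, then $R\le N/x_1<4u^2x_1\le4u^2R^*$ by (9). Q.E.D.

## 6. Consequences for Model Search

### 6.1 Size of the Search Space

Zhang (2004, Theorem 4) showed that there are finitely many regular models for given manifest variables. By Corollary 1, a search for a smallest model needs only the tight ones.

**Theorem 4** *For $n$ binary manifest variables, there are at least $2^{(1/2-o(1))n^2}$ regular models and at most $2^{3n^2/8+O(n\log n)}$ tight models.*

**Proof:** Fix $\beta\in(1,2)$, then $\eta>0$ with $(1+\eta)\beta<2$, and then a large constant $K$. Take a path of latent nodes $W_0,Z_1,W_1,\dots,Z_g,W_g$. Attach one manifest variable to each $Z_i$, and $\lceil\log_2 (2K)\rceil$ to each of $W_0$ and $W_g$. Thus $g=n-O(1)$. Put $t_i=K\beta^{\min(i,g-i)}$ and $t_i'=\min(t_{i-1},t_i)$. Every choice of cardinalities with

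$$t_i\le|W_i|\le(1+\eta)t_i,\qquad (1+\eta)\beta t_i'<|Z_i|\le2t_i'$$

is regular. For large $K$, each of these intervals contains at least $\beta^{\min(i,g-i)}$ integers. This gives $\beta^{n^2/2-O(n)}$ models. Letting $\beta$ approach 2 proves the first bound.

A regular model has fewer than $4n$ nodes (Zhang, 2004, Lemma 2). By Cayley's formula there are $2^{O(n\log n)}$ possible trees. Fix one, and root it at a node whose branches each have at most $n/2$ leaves. Let $n_v$ be the number of leaves at or below $v$. By (1) and induction, $|v|\le2^{n_v}$. So the number of tight models on this tree is at most $2^{\sum n_v}$, where the sum may omit nodes whose cardinalities are determined by those retained.

Call a latent node of degree at least three *thin* if it has degree three and a manifest neighbor, and *thick* otherwise. A node $W$ of degree two has fewer states than either of its neighbors $Z,Z'$. So both neighbors are latent and have degree at least three. If both are thin, then $|Z|,|Z'|\le2|W|$, while tightness at $W$ says that

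$$(|Z|-|W|)(|Z'|-|W|)\ge|W|(|W|-1).$$

This forces $|W|=\lceil|Z|/2\rceil$, and we omit $W$.

The root and its children of degree two contribute at most $2n$ to the sum. Charge every other retained node of degree two to a thick neighbor. A non-root thick node $Z$ then accounts for at most $3n_Z$: at most $n_Z$ for itself, $n_Z$ for its parent, and $n_Z$ for all its children together. A thin node accounts for $n_Z$.

Let $q_Z$ be the number of pairs of leaves with lowest common ancestor $Z$. A non-root thin node has $q_Z=n_Z-1$. A non-root thick node has at least three children, or two children with at least two leaves each, so $q_Z\ge2(n_Z-2)$. In both cases $Z$ accounts for at most $3q_Z/2+6$. The pairs counted by non-root nodes lie within branches at the root, and there are at most $n^2/4$ of them. The sum is therefore at most $3n^2/8+O(n)$. Q.E.D.

### 6.2 Complexity of Deciding Parsimony

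The definition of $R$ involves a minimum over bipartitions. Theorem 2 shows that this difficulty is inherent in parsimony.

**Theorem 5** *Deciding whether $\mathrm{LC}(x,r)$ is parsimonious is coNP-hard when $x$ and $r$ are written in binary.*

**Proof:** Given positive integers $a_1,\dots,a_{2g}$ with even sum $a$, it is NP-complete to decide whether some $g$ of them sum to $a/2$ (Garey and Johnson, 1979, problem SP12). Assume $g\ge3$. Put $Q=\max\{N_0(1),2(1+a)^{g+1}\}$, with $N_0(1)$ taken to be an integer, and $x_i=Q+a_i$. Then $S\le4gQ\le Q^{3/2}$ and $N\ge Q^6$, so (4) holds with $\varepsilon=1$.

Let $|A|=g$ and $\alpha=\sum_{i\in A}a_i$. As a polynomial in $Q$,

$$h(A)=gQ^{g+1}+\big((g+1)\alpha-g\big)Q^g+\Big(\tfrac{g+2}2\alpha^2-g\alpha-\tfrac g2\sum_{i\in A}a_i^2\Big)Q^{g-1}+\cdots .$$

Its coefficients are nonnegative and sum to at most $(1+a)^{g+1}\le Q/2$. Consequently

$$h(A)+h(A^c)=K+(g+2)(\alpha-a/2)^2Q^{g-1}+\delta_A,\qquad0\le\delta_A\le Q^{g-1},$$

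where $K$ is independent of $A$ and computable in polynomial time. This value is at most $Q^{g+2}$. A set $B$ with more than $g$ elements has $h(B)>Q^{g+2}$. So the minimum defining $U$ is attained with $|A|=g$.

If the required subset exists, then $U\le N+K+Q^{g-1}$. Otherwise $U\ge N+K+5Q^{g-1}$. Put $r=\lfloor(N+K+Q^{g-1})/S\rfloor+1$. Since $S\le Q^{g-1}$, we have $rS\le U$ exactly when the subset does not exist. By Theorem 2, this is exactly when $\mathrm{LC}(x,r)$ is parsimonious. Q.E.D.

## 7. Conclusions and Future Directions

We have replaced regularity by tightness as the necessary condition for parsimony. Among bounds that depend only on the cardinalities of a node's neighbors, the new one is always optimal up to an absolute constant. It is exactly optimal in the three cases of Theorem 3.

Two questions remain. The first is whether $R^*=R$ for every list. Our argument does not settle small lists with $k\ge4$, or unbalanced lists with $x_1<\sqrt N$ that violate (4). The constant $N_0$ that it produces is very large. These restrictions concern only optimality, since the bound $|Z|\le R$ holds for every list.

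The second is to characterize parsimony on arbitrary trees. Tightness alone is insufficient. Consider six binary manifest variables attached to a path of four latent nodes of degree three, with cardinalities $4,8,8,4$. This model is tight and has 143 parameters, while Theorem 1, applied to all four latent nodes, gives a model with 111. A full characterization must therefore take account of sets of latent nodes.
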